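# A Total Variation Bootstrap for the Spectrogram of Smooth Locally Stationary Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when one bootstrap can calibrate every statistic of a normalized spectrogram. The series has length $N$, is locally stationary, and may be nonlinear and non-Gaussian. We assume that it is a smooth function of Gaussian innovations with geometrically decaying dependence, and that its spectrum and the covariance of its spectrogram are bounded below. The spectrogram uses disjoint windows of length $n\le N^{2/3}$ and $B$ bands, each containing at least $N^\delta$ Fourier frequencies. We construct a bootstrap that estimates the joint law of all cells with total variation error $N^{o(1)}\min\{1,(N^{1/3}/n)^{1/2}\}$. This rate is minimax up to the factor $N^{o(1)}$, so the critical window length is $N^{1/3}$. By comparison, a white-noise bootstrap supplied with the exact covariance has critical length $(NB)^{1/2}$ when $B\ge2$. The main tool shows that finitely many cumulant tensors determine the law of the spectrogram in total variation, even where that law is far from its Gaussian and white-noise approximations.

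## 1. Introduction

A spectrogram is read in many ways. One looks for its largest departure from a model, for ridges and patches, or for a product structure, and one often chooses the resolution after seeing the data. Each reading is a statistic of the same random table, and each needs a reference distribution. Yang and Zhou [YZ22] supplied one for the maximum deviation of a nonlinear locally stationary series. They proved a Gumbel limit and proposed to calibrate the maximum by recomputing it from Gaussian white noise. They left open the higher-order theory needed to explain why this bootstrap outperforms the limit law.

Later work has studied particular statistics. Kreiss, Leucht and Paparoditis [KLP24] obtained polynomial rates for the maximum of a stationary lag-window estimator. Wu and Zhou [WZ25] developed Gaussian and bootstrap approximations for the short-time Fourier and synchrosqueezing transforms. For spectral means, it is known that a bootstrap must reproduce fourth-order structure [DJ96, MPK20].

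Results about the entire law mainly concern Gaussian data. They include contiguity of the Whittle measure [CGR04], which fails in general without Gaussianity (see the discussion in [MKM20]), and asymptotic equivalence with white noise [GNZ10]. Butucea, Meister and Rohde [BMR24] extended the equivalence to Gaussian locally stationary series. Their proof uses a total variation central limit theorem for $K$ Gaussian quadratic forms with $K^{10}\log N=o(N)$.

This paper determines the window lengths at which the *whole* law of a non-Gaussian spectrogram can be estimated in total variation. Such an estimate calibrates all measurable statistics at once. We treat smooth, nondegenerate, short-memory processes and spectrograms with up to $N^{1-\delta}$ cells, as specified in Conditions (a)–(d) below.

The first contribution is a bootstrap with the minimax rate. It estimates finitely many local cumulants, converts them to a polynomial drift, and runs a diffusion. The second contribution is to find the limits of two simpler calibrations. Up to factors $N^{o(1)}$, and truncated at one, the worst-case errors are as follows.

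| Calibration | Total variation error | Critical window length |
|---|---|---|
| Gaussian, with exact mean and covariance ($B\ge N^\delta$) | $(NB^2/n^2)^{1/2}$ | $N^{1/2}B$ |
| White noise, with exact covariance ($B\ge 2$) | $(NB/n^2)^{1/2}$ | $(NB)^{1/2}$ |
| Cumulant bootstrap, computed from the data | $(N^{1/3}/n)^{1/2}$ | $N^{1/3}$ |

The first two rows give one precise sense in which simulating white noise beats Gaussian approximation: it gains a factor $\sqrt B$. The last row is optimal among data-based procedures. It reaches windows at which the first two laws can both be asymptotically singular to the truth.

Several ideas in the proofs come from elsewhere. Iterating a covariance identity to obtain cumulant expansions follows [Bar86, NP10], and integration by parts is Malliavin's method [Nua06]. The sampler combines score matching [Hyv05] with reversed diffusions [HP86] and their analysis by Girsanov's theorem [CCL+23]. The cubic statistic used against the white-noise bootstrap resembles the signed triangle count of [BDER16]. The new step is to prove that the score of the noise-smoothed spectrogram is, to high accuracy, a polynomial of bounded degree that depends stably on the cumulants.

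Section 2 sets up the problem. Section 3 relates cumulants to total variation, Section 4 gives the bootstrap and its optimality, and Section 5 treats the simpler calibrations. The main proofs are in Section 6, with supporting lemmas proved in Appendix A.

## 2. Problem Formulation

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_q$ for the $L^q$ norm. A dot denotes contraction of tensors. The distance $\mathrm{TV}$ is the supremum of the differences of probabilities.

**Definition 2.1** (Locally stationary time series [ZW09]). Let $\epsilon_t$ be i.i.d. standard normal vectors of fixed dimension and $\mathcal F_t=(\dots,\epsilon_{t-1},\epsilon_t)$. We observe
$$X_t=G(t/N,\mathcal F_t),\qquad t=1,\dots,N,$$
where $\mathbb EG(u,\mathcal F_0)=0$. The local covariance and evolutionary spectrum are
$$r(u,h)=\mathbb E[G(u,\mathcal F_0)G(u,\mathcal F_h)],\qquad f(u,\theta)=\frac1{2\pi}\sum_h r(u,h)\cos(h\theta).$$
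We denote the covariance matrix of $X=(X_t)$ by $R$.

**Definition 2.2** (Spectrogram). Let $N=Cn$ and $n=2Bm$, with $C,B,m$ positive integers. Divide the sample into consecutive windows $I_1,\dots,I_C$ of length $n$, and put $\theta_j=\pi(2j-1)/n$. For each of the $d=CB$ cells $\alpha=(c,b)$, let
$$\hat f_\alpha=\frac1m\sum_{j=(b-1)m+1}^{bm}\frac1{2\pi n}\Big|\sum_{t\in I_c}X_te^{\sqrt{-1}\,t\theta_j}\Big|^2 .$$
Let $\bar f_\alpha$ be the average of $f$ over $[\frac{c-1}C,\frac cC]\times[\frac{(b-1)\pi}B,\frac{b\pi}B]$. The normalized spectrogram is the vector $F\in\mathbb R^d$ with
$$F_\alpha=\sqrt m\,(\hat f_\alpha/\bar f_\alpha-1).$$
Its cumulant tensors are $\kappa_1=\mathbb EF$, $\kappa_2=\Sigma$, $\kappa_3,\dots$.

Let $P_\alpha$ be the projection onto the $2m$ sines and cosines of cell $\alpha$. These projections are mutually orthogonal and sum to the identity. We have
$$F_\alpha=X^\top K_\alpha X-\sqrt m,\qquad K_\alpha=\frac{P_\alpha}{4\pi\sqrt m\,\bar f_\alpha}.\tag{2.1}$$

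Enumerate the scalar coordinates of the innovations as $Z_i$, with partial derivatives $\partial_i$. Write $|t-i|$ for the distance from $t$ to the time of $Z_i$.

- **Condition (a).** $G(u,\mathcal F_t)$ is infinitely Malliavin differentiable. For all $j\ge0$ and $q\ge2$ there are $c_{j,q}<\infty$ and $\rho_{j,q}<1$ such that
$$\sup_u\|\partial_{i_1}\cdots\partial_{i_j}G(u,\mathcal F_t)\|_q\le c_{j,q}\,\rho_{j,q}^{\max_l|t-i_l|}.$$
For $j=0$ the exponent is zero.
- **Condition (b).** $\|G(u,\mathcal F_0)-G(v,\mathcal F_0)\|_2\le c_*|u-v|$ and $f\ge f_*>0$.
- **Condition (c).** $\Sigma\succeq\lambda I$ for a fixed $\lambda>0$.
- **Condition (d).** $m\ge N^\delta$ for a fixed $\delta>0$, and $n\le N^{2/3}$.

Let $\mathcal C$ be the class of processes satisfying (a)–(c) with given constants. The symbol $\lesssim$ hides constants depending only on these, on $\delta$, and on fixed parameters such as orders of moments, derivatives and tensors. We write $Y\prec y$ if $\|Y\|_q\lesssim N^\varepsilon y$ for all $q$ and all $\varepsilon>0$. This relation is preserved by maxima over polynomially many variables.

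**Example 2.3** (Linear processes). Let $G(u,\mathcal F_t)=\sum_ja_j(u)\zeta_{t-j}$, where the $a_j$ and their Lipschitz constants decay geometrically and $f\ge f_*$. Let $\zeta_t=g(\epsilon_t)$ be standardized, with all derivatives of $g$ of polynomial growth. This covers uniform, exponential and chi-square innovations. Conditions (a) and (b) are immediate.

For (c), every symmetric $K$ satisfies
$$\operatorname{Var}(X^\top KX)\ge\min\{2,\operatorname{Var}\zeta_0^2\}\,\lambda_{\min}(R)^2|K|^2 .$$
Also $\lambda_{\min}(R)\ge2\pi f_*-o(1)$. Indeed, averaging the block-diagonal parts of $R$ over all shifts of a partition into intervals of length $\lfloor\sqrt N\rfloor$ changes $R$ by $o(1)$ in norm. Each block is within $o(1)$ of a Toeplitz matrix with symbol at least $2\pi f_*$.

**Example 2.4** (Nonlinear processes). Consider $x_t(u)=A(u,x_{t-1}(u))+g(\epsilon_t)$, where $A$ is Lipschitz in $u$, $\sup|\partial_xA|<1$, and all higher $x$-derivatives are bounded. Repeated differentiation of the recursion gives (a) for the centered process. The Lipschitz bound in (b) follows by contraction.

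For any process satisfying (a), both lower bounds in (b) and (c) hold once it is observed with independent Gaussian white noise of fixed variance $\sigma^2>0$. Conditioning on the signal gives $\operatorname{Var}(X^\top KX)\ge2\sigma^4|K|^2$.

**Remark 2.5.** Condition (a) is stronger than the geometric-moment contraction used in [YZ22]. It excludes threshold models and polynomial tails. Some regularity is needed, since the law of $F$ can otherwise be discrete. We also use rectangular disjoint windows, whereas [YZ22] use tapered lag-window estimates.

## 3. Cumulants and Total Variation

We first turn a finite list of tensors into a probability law. The tensors need not be the cumulants of any distribution.

**Definition 3.1** (Cumulant sampler). Let $\hat\kappa=(\hat\kappa_1,\dots,\hat\kappa_{2k})$ be symmetric tensors on $\mathbb R^d$, and put $s_0=N^{-5}$ and $s_1=2\log N$. For $s\in[s_0,s_1]$, let $\hat{\mathbb E}_s$ be the linear functional on polynomials of degree at most $2k$ obtained from the moment–cumulant formula with cumulants
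$$e^{-rs}\hat\kappa_r+(1-e^{-2s})I\,\mathbf 1_{r=2}.$$
Let $\hat p_s:\mathbb R^d\to\mathbb R^d$ be the polynomial map of degree at most $k$ solving the linear system
$$\hat{\mathbb E}_s[\hat p_s\cdot q]=\hat{\mathbb E}_s[\operatorname{div}q]\quad\text{for all polynomial maps $q$ of degree at most $k$.}\tag{3.1}$$
With $\mathbb B$ a Brownian motion and $V_0\sim\mathcal N(0,I)$, solve
$$dV_\tau=\{V_\tau-2\hat p_{s_1-\tau}(V_\tau)\}\,d\tau+\sqrt2\,d\mathbb B_\tau .\tag{3.2}$$
Then $\mathcal Q(\hat\kappa)$ is the law of $e^{s_0}V_{s_1-s_0}$. The output is set to zero if (3.1) is singular for some $s$ or if the solution explodes.

**Theorem 3.2.** *Under Conditions (a)–(d) there is an integer $k$, depending only on $\delta$, such that, uniformly over $\mathcal C$ and over deterministic $\hat\kappa$,*
$$\mathrm{TV}\big(\mathcal L(F),\mathcal Q(\hat\kappa)\big)\prec\sum_{r=1}^{2k}|\hat\kappa_r-\kappa_r|+N^{-1}.$$
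*The same holds for $MF$ and its cumulants, if $M$ is a deterministic $d\times d$ matrix with $\|M\|\prec1$ and $\operatorname{Cov}(MF)\succeq\lambda I$.*

*Proof.* See Section 6.1. ∎

We fix this $k$ from now on. Applying the theorem twice compares any two processes in $\mathcal C$:
$$\mathrm{TV}\big(\mathcal L(F),\mathcal L(F')\big)\prec\sum_{r=1}^{2k}|\kappa_r(F)-\kappa_r(F')|+N^{-1}.$$
Only the differences of the cumulants appear. The cumulants themselves may have norms that grow as a power of $N$.

## 4. The Bootstrap and Its Optimality

### 4.1. The bootstrap procedure

Let $c_j(t_1,\dots,t_j)=\operatorname{cum}(X_{t_1},\dots,X_{t_j})$, and put $\mathbf k(s,t)=m^{-1/2}(P_\alpha(s,t))_\alpha\in\mathbb R^d$.

A partition $\nu$ of $\{1,\dots,2r\}$ defines a multigraph. Its vertices are the blocks of $\nu$, and its $e$th edge joins the blocks containing $2e-1$ and $2e$. Call $\nu$ *admissible* if this graph is connected and $\nu$ has no singleton. The product formula for cumulants [LS59] gives, for $r\ge2$,
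$$\kappa_r=\Lambda^{\otimes r}\sum_{\nu\text{ admissible}}\mathcal T_\nu,\qquad
\mathcal T_\nu=\sum_{t_1,\dots,t_{2r}}\ \bigotimes_{e=1}^r\mathbf k(t_{2e-1},t_{2e})\prod_{S\in\nu}c_{|S|}(t_S),\tag{4.1}$$
where $\Lambda=\operatorname{diag}(1/(4\pi\bar f_\alpha))$. Also $(\kappa_1)_\alpha=\operatorname{tr}(K_\alpha R)-\sqrt m$.

The procedure has four steps.

1. For each tuple of at most $4k$ times with diameter at most $\log^2N$, estimate $\mathbb E\prod_lX_{t_l}$ by averaging $\prod_lX_{t_l+v}$ over the shifts $|v|\le N^{2/3}$ that stay in the sample. Convert these moments to cumulants $\hat c_j$, $2\le j\le4k$. Set $\hat c_j=0$ at larger diameters, and let $\hat R=\hat c_2$.
2. Estimate $\bar f_\alpha$ by $A_\alpha(\hat R)$, where
$$A_\alpha(R)=\frac1{2\pi n}\sum_{t\in I_c}\sum_{s=1}^NR(t,s)\,\frac B\pi\int_{(b-1)\pi/B}^{b\pi/B}\cos((t-s)\theta)\,d\theta .$$
If one of these estimates is not positive, return the point mass at zero.
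3. Substitute the estimates in the formulas for $\kappa_1,\dots,\kappa_{2k}$ to obtain $\hat\kappa$.
4. Return $\hat Q=\mathcal Q(\hat\kappa)$.

Define
$$r_N=\min\{1,(N^{1/3}/n)^{1/2}\}.$$

**Theorem 4.1.** *Under Conditions (a)–(d), uniformly over $\mathcal C$,*
$$\mathrm{TV}\big(\hat Q,\mathcal L(F)\big)\prec r_N .$$

*Proof.* See Section 6.2. ∎

For the converse, fix an odd $\psi\in C_c^\infty(\mathbb R)$ with $\mathbb EZ\psi(Z)=0$ and $\mathbb EZ^3\psi(Z)>0$, where $Z$ is standard normal. Put
$$g_\vartheta(z)=\frac{z+\vartheta\psi(z)}{\{1+\vartheta^2\mathbb E\psi(Z)^2\}^{1/2}} .$$
Call $\mathcal C$ *rich* if it contains the independent sequences $X_t=g_{\vartheta(t/N)}(\epsilon_{t,1})$ for all functions $\vartheta$ of sufficiently small supremum and Lipschitz norms. This holds when the upper constants in (a) and (b) are large enough and $f_*,\lambda$ are small enough.

**Theorem 4.2.** *Assume Condition (d) and let $\mathcal C$ be rich. For every $\varepsilon>0$ and all large $N$,*
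$$\inf_{\tilde Q}\sup_{X\in\mathcal C}\mathbb E\,\mathrm{TV}\big(\tilde Q,\mathcal L(F)\big)\ge N^{-\varepsilon}r_N ,$$
*where $\tilde Q$ ranges over all probability laws computed from $X_1,\dots,X_N$. If $n=o(N^{1/3})$, the left side is eventually at least $1/8$.*

*Proof.* See Section 6.3. ∎

The lower bound uses processes whose spectrum is known and constant. The obstacle is a time-varying kurtosis, which can be estimated only to accuracy $N^{-1/3}$ and affects each of the $C$ windows.

**Remark 4.3.** The bootstrap is explicit, but it uses tensors of order $2k$ and an exactly simulated diffusion. We make no claim about its practical cost or its performance in small samples.

### 4.2. Applications to simultaneous inference

**Corollary 4.4.** *Assume Conditions (a)–(d). Let $T:\mathbb R^d\to\mathbb R$ be deterministic and measurable, and let $\hat t$ be its $(1-\gamma)$-quantile under $\hat Q$. For every $\varepsilon>0$ and all large $N$, uniformly over $T$, $\gamma$ and $\mathcal C$,*
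$$\mathbb P(T(F)\le\hat t)\ge1-\gamma-N^\varepsilon r_N,\qquad \mathbb P(T(F)<\hat t)\le1-\gamma+N^\varepsilon r_N .$$

*Proof.* Put $\varsigma=N^{\varepsilon/2}r_N$. Outside an event of probability $O(N^{-1})$, we have $\mathrm{TV}(\hat Q,\mathcal L(F))\le\varsigma$. There $\hat t$ lies between two deterministic numbers: the lower $(1-\gamma-\varsigma)$-quantile and the upper $(1-\gamma+\varsigma)$-quantile of $T(F)$. ∎

Thus, when $n\ge N^{1/3+\varepsilon}$, the set
$$\big\{g\in(0,\infty)^d:\ T\big(\sqrt m(\hat f/g-1)\big)\le\hat t\big\}$$
is an asymptotically valid confidence region for $\bar f$. No continuity of $T$ or limit law for $T(F)$ is needed.

**Example 4.5** (Choosing the resolution from the data). Let $T$ be the largest standardized absolute sum over all rectangles of cells, with any deterministic scale penalties. The resulting statements hold for all rectangles together. They therefore remain valid for rectangles selected after inspecting the spectrogram.

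**Example 4.6** (Structural hypotheses). Time-varying white noise, stationarity and separability imply, respectively, that the table $(\bar f_{c,b})$ is constant in $b$, constant in $c$, or of rank one. Reject when the confidence region contains no such table. For $n\ge N^{1/3+\varepsilon}$, this test has asymptotic level at most $\gamma$ for every $T$.

## 5. Gaussian and White-Noise Calibration

Let $F^*$ be the normalized spectrogram of Gaussian white noise. Its coordinates are independent standardized gamma variables of shape $m$. The bootstrap of [YZ22] corresponds to using $\mathcal L(F^*)$.

For independent data of unit variance, let $\bar\kappa_c$ be the average excess kurtosis in window $c$. Then (2.1) gives
$$\Sigma_{(c,b),(c',b')}=\mathbf 1_{c=c'}\Big(\mathbf 1_{b=b'}+\frac{\bar\kappa_c}{2B}\Big).\tag{5.1}$$
The variances of the window totals can therefore distinguish $F$ from $F^*$. We remove this defect by giving both simpler calibrations the true covariance.

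**Theorem 5.1.** *Assume Conditions (a)–(d), and let $\varepsilon>0$.*

*(i) Uniformly over $\mathcal C$,*
$$\mathrm{TV}\big(\mathcal L(F),\mathcal L(\Sigma^{1/2}F^*)\big)\prec(NB/n^2)^{1/2}.$$
*Suppose that $B\ge2$ and that the data are i.i.d. with a fixed law having nonzero third moment. Then the distance is eventually at least $N^{-\varepsilon}\min\{1,(NB/n^2)^{1/2}\}$, and it tends to one if $NB/n^2\ge N^\varepsilon$.*

*(ii) If $B\ge N^\delta$, then for every process in $\mathcal C$,*
$$\mathrm{TV}\big(\mathcal L(F),\mathcal N(\mathbb EF,\Sigma)\big)=N^{o(1)}\min\{1,(NB^2/n^2)^{1/2}\}.$$
*This distance tends to one if $NB^2/n^2\ge N^\varepsilon$.*

*Proof.* See Section 6.4. ∎

Yang and Zhou search for windows of order $N^{0.48}$. At that order, under (d), the white-noise law is asymptotically singular to the truth for the skewed data in (i), while the bootstrap of Section 4 is consistent. This does not contradict their theorem, which concerns the maximum.

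## 6. Proofs of Main Results

### 6.1. Proof of Theorem 3.2

Let $D$ be the gradient in the Gaussian coordinates and $D^*$ its adjoint. We use two notions.

- A random element $T$ of a Hilbert space has *size* $y$ if $|D^jT|\prec y$ for every $j\ge0$.
- A random operator $M:\mathcal H_1\to\mathcal H_2$ is a *multiplier* if, for every $j\ge0$, the operator $D^jM:\mathcal H_1\to\mathcal H_2\otimes(\ell^2)^{\otimes j}$ has norm $\prec1$.

By the Leibniz rule and Hölder's inequality, products of multipliers are multipliers. Applying a multiplier to some indices of a tensor preserves its size.

We also use three standard inequalities. Here $Z'$ is an independent copy of $Z$.

- Meyer's inequality [Nua06, Proposition 1.5.7] bounds the $L^q$ Sobolev norm of order $j$ of $D^*T$ by that of order $j+1$ of $T$, with a constant depending only on $j,q$. Hence $D^*$ preserves size.
- Pisier's inequality [Pis86] states that $\|T-\mathbb ET\|_q\le\frac\pi2\|\sum_iZ_i'\partial_iT\|_q$ in any Banach space. In a Hilbert space this gives the Poincaré inequality $\|T-\mathbb ET\|_q\lesssim\|DT\|_q$.
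- For deterministic $d\times d$ matrices, the $L^q$ norm of $\|\sum_iZ_i'A_i\|$ is $\lesssim\sqrt{\log2d}\,\max\{\|\sum A_i^\top A_i\|,\|\sum A_iA_i^\top\|\}^{1/2}$ [Tro12].

Write $F=\Psi(X)$ for the quadratic map (2.1). Put $Y=\nabla\Psi(X)$, $J=DX$, and $\mathcal K=\nabla^2\Psi:\mathbb R^N\otimes\mathbb R^N\to\mathbb R^d$. Then $DF=YJ$.

**Lemma 6.1.** *The operators $J,J^\top,Y,Y^\top,\mathcal K$ are multipliers, and $\|DY\|\prec m^{-1/2}$. For deterministic $\sigma\in\mathbb R^N\otimes\mathcal H$, the tensor $Y\sigma$ has size $m^{-1/2}|\sigma|$. Moreover $|\mathcal K(e_s\otimes e_t)|\lesssim n^{-1/2}$.*

For $v\in[0,1]$, let $Z^v=vZ+\sqrt{1-v^2}Z'$ and $\Gamma^v=(DF)(Z)\,(DF)(Z^v)^\top$. The Malliavin matrix of $F$ is $\Gamma=\Gamma^1$.

**Lemma 6.2.** *Uniformly in $v$, $\|\Gamma^v-\mathbb E\Gamma^v\|\prec m^{-1/2}$.*

*Proofs.* See Appendices A.1 and A.2. ∎

Both lemmas remain true when $F$ is replaced by $MF$. The rest of this section uses only these lemmas, Conditions (a), (c), (d), the quadratic form of $\Psi$, and the crude bound $\mathbb E|F|^2\prec N$. It therefore also proves the assertion about $MF$.

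The Poincaré inequality gives $\mathbb E\Gamma\succeq\Sigma$. Thus $\|\Sigma\|\prec1$, and
$$\mathbb P(\lambda_{\min}(\Gamma)<\lambda/2)\lesssim N^{-A}\quad\text{for every }A.\tag{6.1}$$
Let $\xi\sim\mathcal N(0,I_d)$ be independent of $X$, and include it among the Gaussian coordinates. For $s\in[s_0,s_1]$, put
$$U=U_s=aF+b\xi,\qquad a=e^{-s},\quad b=\sqrt{1-a^2}.$$
All bounds below are uniform in $s$. Test functions are smooth, with derivatives of polynomial growth, and may be vector valued.

**Lemma 6.3.** *If $T$ has size $y$, then $|\mathbb E[T\cdot\nabla^j\varphi(U)]|\prec y\,\|\varphi(U)\|_2$ for each fixed $j$.*

*Proof.* The Malliavin matrix of $U$ is $\Gamma_U=a^2\Gamma+b^2I$. Its inverse always has norm at most $N^5$, and has bounded norm outside the event in (6.1). Hence $\|\Gamma_U^{-1}\|\prec1$. Differentiating the inverse shows that it is a multiplier. Now
$$\mathbb E[T\cdot\nabla^j\varphi(U)]=\mathbb E\big[D^*\big((DU)^\top\Gamma_U^{-1}T\big)\cdot\nabla^{j-1}\varphi(U)\big].$$
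The new coefficient has size $y$. Repeat $j$ times and apply Cauchy–Schwarz. ∎

Define the Wick polynomials of $U$ by the formal series
$$\sum_j\frac{z^{\otimes j}\cdot W_j^U(x)}{j!}=\frac{e^{z\cdot x}}{\mathbb Ee^{z\cdot U}}.$$
We abbreviate $W_j^U(U)$ to $W_j(U)$, and use the same convention for other random vectors. Coefficient tensors are symmetric in the contracted indices and may have additional free indices. We have $\mathbb EW_j(U)=0$ for $j\ge1$, and $\nabla(\sigma\cdot W_j^U)=j\,\sigma\cdot W_{j-1}^U$.

**Lemma 6.4.** *For deterministic $\sigma$, both $\sigma\cdot W_j(F)$ and $\sigma\cdot W_j(U)$ have size $|\sigma|$. Furthermore,*
$$\Big|\frac1{l!}\mathbb E\big[(\sigma\cdot W_j(F))\otimes W_l(F)\big]-\mathbf 1_{j=l}\,\Sigma^{\otimes j}\sigma\Big|\prec m^{-1/2}|\sigma| .\tag{6.2}$$

**Lemma 6.5.** *Let $H$ be a vector-valued polynomial in $X$ of degree at most $g$, whose coefficients have absolute sum $\lesssim N^g$. For every fixed $\ell\ge\ell_0(g,\delta)$ there are tensors $T_l$ of size $N^{-2}$ such that, for all test functions,*
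$$\mathbb E[H\cdot\varphi(F)]=\sum_{l\le\ell}\frac1{l!}\mathbb E[H\otimes W_l(F)]\cdot\mathbb E\nabla^l\varphi(F)+\sum_{l\le\ell}\mathbb E[T_l\cdot\nabla^l\varphi(F)].$$

*Proofs.* See Appendices A.3 and A.4. ∎

Let $S=S_s$ be minus the gradient of the log density of $U$. Then $\mathbb E[S(U)\cdot\varphi(U)]=\mathbb E\operatorname{div}\varphi(U)$.

**Lemma 6.6.** *There is a polynomial map $p$ of degree at most $k=k(\delta)$ with $\|S(U)-p(U)\|_2\prec N^{-2}$.*

*Proof.* Consider a functional $\varphi\mapsto\sigma\cdot\mathbb E\nabla^j\varphi(U)$ with $|\sigma|\lesssim N$. Let $\Sigma_U=a^2\Sigma+b^2I$, $\tau=(\Sigma_U^{-1})^{\otimes j}\sigma$ and $q=\tau\cdot W_j^U$. By independence,
$$q(U)=\sum_i\binom ji a^ib^{j-i}\,\tau\cdot\big(W_i(F)\otimes W_{j-i}(\xi)\big).$$
Gaussian integration by parts in $\xi$ gives
$$\mathbb E[q(U)\cdot\varphi(U)]=\sum_i\binom ji a^ib^{2(j-i)}\,\mathbb E\big[(\tau\cdot W_i(F))\cdot\nabla^{j-i}\varphi(U)\big].$$

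Conditionally on $\xi$, apply Lemma 6.5 to $H=\tau\cdot W_i(F)$. Its parameter $g$ can be chosen to depend only on $j$. Evaluate the coefficients by (6.2), and bound the remainders by Lemma 6.3. After symmetrization the leading coefficients sum to
$$\sum_i\binom ji\big((a^2\Sigma)^{\otimes i}\otimes(b^2I)^{\otimes(j-i)}\big)\tau=\Sigma_U^{\otimes j}\tau=\sigma .$$
Consequently
$$\sigma\cdot\mathbb E\nabla^j\varphi(U)=\mathbb E[q(U)\cdot\varphi(U)]+\sum_{l\le\ell'}\sigma_l'\cdot\mathbb E\nabla^l\varphi(U)+O_\prec(N^{-2})\|\varphi(U)\|_2,$$
where $|\sigma_l'|\prec m^{-1/2}|\sigma|$ and $\ell'$ depends only on $j,\delta$.

Start with $\mathbb E\operatorname{div}\varphi$, for which $j=1$ and $|\sigma|=\sqrt d$. Apply the last identity repeatedly to the terms $\sigma_l'$. After $\lceil5/\delta\rceil$ rounds their norms are $\prec N^{-2}$, and Lemma 6.3 bounds them. The sum $p$ of the polynomials produced has degree bounded in terms of $\delta$, and
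$$|\mathbb E[(S-p)(U)\cdot\varphi(U)]|\prec N^{-2}\|\varphi(U)\|_2 .$$
Duality finishes the proof. ∎

**Stability of the polynomial.** Put $\Delta=\sum_{r\le2k}|\hat\kappa_r-\kappa_r|$. To prove the theorem with a given factor $N^\varepsilon$, we may assume $\Delta\le N^{-\varepsilon}$. In this step, norms and expectations of functions refer to the law of $U$.

Every polynomial satisfies $q=\sum_j\mathbb E[\nabla^jq]\cdot W_j^U/j!$, because both sides have the same expected derivatives. By Lemmas 6.3 and 6.4, if $q$ has bounded degree then
$$|\mathbb E\nabla^jq|\prec\|q\|_2,\qquad q(U)\text{ has size }\|q\|_2 .\tag{6.3}$$
In particular $\|q\|_4\prec\|q\|_2$, and interpolation gives $\|q\|_2\prec\|q\|_1$.

Define tensors $\mu_j$ by
$$\sum_j\frac{\mu_j\cdot z^{\otimes j}}{j!}=\exp\Big\{\sum_{r\le2k}\frac{a^r(\hat\kappa_r-\kappa_r)\cdot z^{\otimes r}}{r!}\Big\}.$$
Then $|\mu_j|\lesssim\Delta$ for $j\ge1$. Multiplying moment generating series shows that $\hat{\mathbb E}_sh=\sum_j\mu_j\cdot\mathbb E\nabla^jh/j!$ for scalar polynomials of degree at most $2k$. By (6.3),
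$$|\hat{\mathbb E}_sh-\mathbb Eh|\prec\Delta\|h\|_2 .\tag{6.4}$$
Taking $h=|q|^2$ gives $\hat{\mathbb E}_s|q|^2\ge\frac12\|q\|_2^2$ for $\deg q\le k$ and large $N$. Thus (3.1) is nonsingular.

Now take $q=p-\hat p_s$ and $h=p\cdot q-\operatorname{div}q$. Equation (3.1) gives $\hat{\mathbb E}_s|q|^2=\hat{\mathbb E}_sh$. Write
$$h=(S\cdot q-\operatorname{div}q)+(p-S)\cdot q .$$
The first term has mean zero and represents the functional $\varphi\mapsto\mathbb E[q\cdot\nabla\varphi]$. Its $L^2$ norm is therefore $\prec\|q\|_2$, by Lemma 6.3 and (6.3). The second term has $L^1$ norm $\prec N^{-2}\|q\|_2$.

It follows that $|\mathbb Eh|\prec N^{-2}\|q\|_2$ and $\|h\|_2\prec\|h\|_1\prec\|q\|_2$. By (6.4), $\|q\|_2^2\prec(\Delta+N^{-2})\|q\|_2$. Hence
$$\|S_s(U_s)-\hat p_s(U_s)\|_2\prec\Delta+N^{-2}.\tag{6.5}$$

**From scores to laws.** The variables $U_s$ have the marginal laws of the Ornstein–Uhlenbeck process started at $F$. Its time reversal on $[s_0,s_1]$ solves (3.2) with $S$ in place of $\hat p$ [HP86].

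Start both equations from $\mathcal L(U_{s_1})$, and stop them on leaving a ball. Both drifts are bounded and Lipschitz there. By Girsanov's theorem, the relative entropy of the true stopped path law with respect to the other is at most
$$\int_{s_0}^{s_1}\|S_s(U_s)-\hat p_s(U_s)\|_2^2\,ds .$$
Apply Pinsker's inequality and let the radius tend to infinity. The true process does not explode, so the endpoint laws are within $O_\prec(\Delta+N^{-2})$ by (6.5).

By convexity, the relative entropy of $U_{s_1}$ with respect to $\mathcal N(0,I)$ is $\lesssim e^{-2s_1}(\mathbb E|F|^2+d)\prec N^{-3}$. Therefore $\mathcal Q(\hat\kappa)$ is within $O_\prec(\Delta+N^{-1})$ of the law of
$$e^{s_0}U_{s_0}=F+(e^{2s_0}-1)^{1/2}\xi .$$

It remains to remove this noise. Let $\chi\in[0,1]$ be a Lipschitz function of $\lambda_{\min}(\Gamma)$, equal to zero below $\lambda/4$ and to one above $\lambda/2$. For a deterministic vector $w$,
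$$\mathbb E[\chi\,w\cdot\nabla\varphi(F+tw)]=\mathbb E\big[D^*\big(\chi(DF)^\top\Gamma^{-1}w\big)\varphi(F+tw)\big].$$
Since $|D\chi|\lesssim|D\Gamma|\prec\sqrt d$, the divergence has $L^2$ norm $\prec\sqrt N|w|$. Integrating over $t\in[0,1]$ and using (6.1) gives
$$\mathrm{TV}(\mathcal L(F),\mathcal L(F+w))\prec\sqrt N|w|+N^{-2}.$$
Averaging over $w=(e^{2s_0}-1)^{1/2}\xi$ costs $O_\prec(N^{-3/2})$. This proves the theorem. ∎

### 6.2. Proof of Theorem 4.1

By the Poincaré inequality, Condition (a) implies geometric-moment contraction of every order. Thus $|c_j(t_1,\dots,t_j)|\lesssim\rho^{\max|t_l-t_{l'}|}$ for some $\rho<1$ depending on $j$. This is [WS04, Proposition 2], in the locally stationary form proved in the supplement of [YZ22].

For a symmetric array, extended by zero outside the sample, put
$$|c|_*=\sum_{h_2,\dots,h_j}\sup_t|c(t,t+h_2,\dots,t+h_j)| .$$
Then $|c_j|_*\lesssim1$.

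**Lemma 6.7.** *Let $\nu$ be admissible with a block of size at least three. If arbitrary symmetric arrays $c_S$ are placed on its blocks in (4.1), then*
$$|\mathcal T_\nu|\prec\sqrt C\,m^{1-r/2}\prod_{S\in\nu}|c_S|_* .$$

Define
$$R_0=\sum_\alpha2\pi\bar f_\alpha P_\alpha,\qquad L=R_0^{-1/2}RR_0^{-1/2}-I,\qquad \beta_\alpha(R)=\frac{\operatorname{tr}(P_\alpha R)}{4\pi m}-A_\alpha(R).$$

**Lemma 6.8.** *We have $\|L\|\lesssim1$, $|L|^2\prec mC$ and $|\kappa_1|^2\prec C/n$. The difference $A_\alpha(R)-\bar f_\alpha$ is $O_\prec(1/n)$ in the first and last windows, and $O_\prec(1/N)$ elsewhere. For every symmetric $R'$,*
$$|\beta_\alpha(R')|\lesssim n^{-1}\sum_h|h|\sup_t|R'(t,t+h)| .$$
*Finally, for any matrices $L_1,\dots,L_j$ with $j\ge2$,*
$$\sum_{\alpha_1,\dots,\alpha_j}\big|\operatorname{tr}(P_{\alpha_1}L_1\cdots P_{\alpha_j}L_j)\big|^2\le2m\|L_1\|^2|L_2|^2\prod_{i>2}\|L_i\|^2 .\tag{6.6}$$

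*Proofs.* See Appendices A.5 and A.6. ∎

The admissible partitions not covered by Lemma 6.7 are pairings. Their contribution to $\kappa_r$ is the symmetrization of
$$\frac{(r-1)!}{2m^{r/2}}\operatorname{tr}\big(P_{\alpha_1}(I+L)\cdots P_{\alpha_r}(I+L)\big).\tag{6.7}$$
Expand in powers of $L$. The term without $L$ is
$$\kappa_r(F^*)=(r-1)!\,m^{1-r/2}\sum_\alpha e_\alpha^{\otimes r}.$$
The terms with one factor $L$ are diagonal. Since $\operatorname{tr}(P_\alpha L)=2\sqrt m(\kappa_1)_\alpha$, their diagonals are constant multiples of $m^{(1-r)/2}\kappa_1$. In the other terms, merge adjacent projections and use (6.6). Together with Lemma 6.7, this gives
$$|\kappa_r-\kappa_r(F^*)|\prec\sqrt C\,m^{1-r/2},\qquad r\ge2 .\tag{6.8}$$

We now bound the estimation error. Put $\eta=N^{-1/3}$. We may assume $n\ge N^{1/3}$, so that $r_N=\sqrt C\eta$.

Each moment estimate in Step 1 has bias $O(\eta)$, by Condition (b) and Cauchy–Schwarz. Each of its partial derivatives is $O(N^{-2/3})$ in $L^q$, with geometric decay outside an interval of length $O(N^{2/3})$. The Poincaré inequality bounds its stochastic error by $O(\eta)$ in $L^q$. Hence
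$$|\hat c_j-c_j|_*\prec\eta .$$
For $j=2$ the same bound holds with the weight $|h|$. We work on the event where these errors are at most $N^\varepsilon\eta$, with $\varepsilon$ arbitrarily small. Its complement has probability smaller than every power of $N$.

Lemma 6.8 gives $\max_\alpha|A_\alpha(\hat R)-\bar f_\alpha|\prec\eta$. By multilinearity and Lemma 6.7, the partitions with a block of size at least three contribute $O_\prec(\sqrt C\eta)$ to $|\hat\kappa_r-\kappa_r|$.

For the means, write
$$(\hat\kappa_1)_\alpha=\sqrt m\,\frac{\beta_\alpha(\hat R)}{A_\alpha(\hat R)},\qquad(\kappa_1)_\alpha=\sqrt m\,\frac{\beta_\alpha(R)+A_\alpha(R)-\bar f_\alpha}{\bar f_\alpha}.$$
Since $\beta_\alpha$ is linear, Lemma 6.8 yields
$$|\hat\kappa_1-\kappa_1|^2\prec N(\eta^2/n^2+N^{-2})+1/n\lesssim C\eta^2 .$$
This also bounds the error in the terms of (6.7) with one factor $L$.

Finally, let $\hat L$ be the plug-in version of $L$. Then $\|\hat L-L\|\prec\eta$. Because $B\eta^2\le1$,
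$$|\hat L|^2\prec mC+N\eta^2\lesssim mC .$$
Telescope each remaining term of (6.7), and rotate the trace so that $\hat L-L$ comes first. By (6.6), its squared norm is $\prec m^{-r}\cdot m\eta^2\cdot mC\le C\eta^2$.

Thus $\sum_{r\le2k}|\hat\kappa_r-\kappa_r|\prec\sqrt C\eta$ on this event. Theorem 3.2 is uniform in $\hat\kappa$, so it applies to the realized estimates. ∎

### 6.3. Proof of Theorem 4.2

If the means of two real random variables $H,H'$ differ by $\Delta$, a maximal coupling and Hölder's inequality give
$$\mathrm{TV}(\mathcal L(H),\mathcal L(H'))^{1-1/q}\ge\frac{\Delta}{\Delta+\|H-\mathbb EH\|_q+\|H'-\mathbb EH'\|_q}.\tag{6.9}$$
If both fluctuations are $\prec1$ and $\Delta\ge N^{-1}$, a large $q$ gives the eventual lower bound $N^{-\varepsilon}\min\{1,\Delta\}$.

Let $\eta=N^{-1/3}$, $\ell=n\lceil N^{2/3}/n\rceil$ and $J_0=\lfloor N/\ell\rfloor\asymp N^{1/3}$. Put $\phi(x)=\max\{0,\min(x,1-x)\}$. For $w\in\{0,1\}^{J_0}$ and a small constant $c_0$, define
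$$\vartheta_w(u)=c_0\eta\sum_{j=1}^{J_0}w_j\,\phi(uN/\ell-j+1).$$
The corresponding independent sequences belong to $\mathcal C$. Denote their laws by $\mathbb P_w$.

For small $\vartheta$, the map $g_\vartheta$ is an increasing diffeomorphism and $g_\vartheta(Z)$ has variance one. Its relative entropy with respect to $\mathcal N(0,1)$ is $-\mathbb E\log g_\vartheta'(Z)=O(\vartheta^2)$, because $\mathbb E\psi'(Z)=0$. Hence $\mathrm{KL}(\mathbb P_w\|\mathbb P_0)\lesssim c_0^2J_0$.

By the Varshamov–Gilbert bound, there are at least $2^{J_0/8}$ vectors $w$ at mutual Hamming distance at least $J_0/8$. For small $c_0$, Fano's inequality shows that every rule identifying $w$ among them has maximal error probability at least $1/2$ [Tsy09, Chapter 2].

We next separate the laws of $F$. The variables
$$\zeta_c=B^{-1/2}\sum_bF_{c,b}=(2n)^{-1/2}\sum_{t\in I_c}(X_t^2-1)$$
are independent, have bounded moments, and satisfy $\mathbb E\zeta_c^2=1+\bar\kappa_c/2$. The excess kurtosis of $g_\vartheta(Z)$ is $4\vartheta\,\mathbb EZ^3\psi(Z)+O(\vartheta^2)$. For two selected vectors $w,w'$, put
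$$H=C^{-1/2}\sum_j(w_j-w_j')\sum_{c:\ I_c\subset((j-1)\ell,\,j\ell]}\zeta_c^2 .$$
Its centered moments are bounded under both laws, and its two means differ by $\gtrsim\sqrt C\eta$.

By (6.9), the laws of $F$ are pairwise at distance at least $N^{-\varepsilon}r_N$. If $n=o(N^{1/3})$, their distances tend to one uniformly. Given any $\tilde Q$, select the nearest of these laws. Whenever this selection is wrong, $\tilde Q$ is at least half the minimal separation from the truth. The maximal risk is therefore at least one quarter of that separation, which proves both assertions. ∎

### 6.4. Proof of Theorem 5.1

**Upper bound in (i).** Let $M=\Sigma^{1/2}$. Then $\|M\|\prec1$, and (6.8) gives $|M-I|\le|\Sigma-I|\prec\sqrt C$. Telescoping $M^{\otimes r}-I$ on the diagonal tensor $\kappa_r(F^*)$ yields
$$|\kappa_r(MF^*)-\kappa_r(F^*)|\prec\sqrt C\,m^{1-r/2}.$$
The covariances of $F$ and $MF^*$ agree. By Lemma 6.8 and (6.8), their other cumulants differ by $O_\prec(\sqrt{C/m})$. Apply Theorem 3.2 to both vectors with $\hat\kappa=\kappa(MF^*)$, and note that $C/m=2NB/n^2$.

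**Lower bound in (i).** By scale invariance, assume unit variance, and put $\mu=\mathbb EX_1^3$. Then $\mathbb EF=0$.

Let $\bar\theta_b=\pi(b-\frac12)/B$ and $h_0=\lfloor B/2\rfloor$. For $1\le h\le h_0$, let $v_{c,h}$ have entries $\sqrt{2/B}\cos(h\bar\theta_b)$ in window $c$ and zeros elsewhere. These vectors are orthonormal and have zero sum. By (5.1), $\Sigma$ fixes them. Put
$$H(x)=(Ch_0)^{-1/2}\sum_{c,h}\{(v_{c,h}\cdot x)^3-3\,v_{c,h}\cdot x\}.$$
Under either law, $H$ is a constant plus a cubic Wick polynomial with a unit coefficient tensor. Its fluctuations are $\prec1$ by Lemma 6.4.

Up to a constant, $v_{c,h}\cdot F=\sum_{s,t\in I_c}k_h(s-t)X_sX_t$. Set $y=h/(2B)\le1/4$. By (A.1) and (A.2) below, $k_h$ is even and vanishes unless $x\equiv\pm h\pmod{2B}$. Its nonzero values are given by
$$k_h(h+2Bl)=\frac{a_l}{2\sqrt n},\qquad a_l=\frac{\sin\pi y}{m\sin(\pi(y+l)/m)} .$$

In the third cumulant of $v_{c,h}\cdot F$, the pairings give exactly the white-noise value. Since $k_h(0)=0$, every partition whose graph has a loop vanishes. Only the four partitions with two vertices joined by three edges remain. They contribute
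$$4\mu^2\sum_{s,t\in I_c}k_h(s-t)^3=\frac{\mu^2}{\sqrt n}\sum_{l=-m}^{m-1}\Big(1-\frac{|y+l|}m\Big)a_l^3 .$$

Pair $l$ with $l-m$. The two weights sum to one, and $a_{l-m}=-a_l$. The pair with $l=0$ contributes at least $0.72(1-\frac1{2m})$. Since $|a_l|\le\sin(\pi/4)/\{2\operatorname{dist}(y+l,m\mathbb Z)\}$, the other pairs have total absolute value at most
$$(\sqrt2/4)^3\sum_{l\ne0}|y+l|^{-3}\le4(\sqrt2/4)^3<0.18 .$$
The sum is thus at least $1/2$ for large $N$. The two means of $H$ differ by at least $\frac12\mu^2\sqrt{Ch_0/n}\gtrsim\sqrt{C/m}$. Now apply (6.9).

**Proof of (ii).** Take $\hat\kappa=(\mathbb EF,\Sigma,0,\dots,0)$. Then $\hat p_s$ is the exact Gaussian score, and $\mathcal Q(\hat\kappa)$ is within $O(N^{-1})$ of $\mathcal N(\mathbb EF,\Sigma)$. Theorem 3.2 and (6.8) give the upper bound $O_\prec(\sqrt{d/m})$.

For the lower bound, use $H=\tau\cdot W_3^F$ with $\tau=d^{-1/2}\sum_\alpha e_\alpha^{\otimes3}$. The two laws share their first two cumulants, so their cubic Wick polynomials differ by a constant. The first assertion of Lemma 6.4, whose proof also applies to the Gaussian law, gives fluctuations $\prec1$ under both. By (6.8), the means differ by
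$$\tau\cdot\kappa_3=2\sqrt{d/m}+O_\prec(\sqrt{C/m}).$$
This is eventually at least $\sqrt{d/m}$ when $B\ge N^\delta$. Since $d/m=2NB^2/n^2$, inequality (6.9) completes the proof. ∎

## Appendix A. Supplemental Material

### A.1. Proof of Lemma 6.1

Consider the array $\partial_{i_1}\cdots\partial_{i_j}X_t$ with $j\ge1$. Fix any one index and sum the absolute values over the others. By (a), this sum is bounded in every $L^q$. Its supremum over the fixed index is $\prec1$: only $O(N)$ indices have times in $[-N,N]$, and the remaining ones have a summable total.

By Schur's test, the array has operator norm $\prec1$ for every division of its indices into two nonempty groups. Hence $J$ and $J^\top$ are multipliers. Together with the Poincaré inequality, this also shows that $AX$ has size $|A|$ for every deterministic matrix $A$.

The matrices $K_\alpha$ have orthogonal ranges, with $|K_\alpha|\lesssim1$ and $\|\sum_\alpha K_\alpha^2\|\lesssim1/m$. Thus $\|\mathcal K\|\lesssim1$. The rows $2K_\alpha X$ of $Y$ are orthogonal and have norms $\prec1$, so $\|Y\|\prec1$. For $j\ge1$, simultaneously for all $\sigma$ and $w$,
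$$|(D^jY)\sigma|^2\le4\|D^jX\|^2\sum_\alpha|K_\alpha\sigma|^2,\qquad|(D^jY^\top)w|\le2\|D^jX\|\,\Big|\sum_\alpha w_\alpha K_\alpha\Big| .$$
These inequalities prove the remaining multiplier bounds and $\|DY\|\prec m^{-1/2}$.

For deterministic $\sigma$, we have $Y\sigma=AX$ with $|A|^2=4\sum_\alpha|K_\alpha\sigma|^2\lesssim|\sigma|^2/m$. Finally, $|P_\alpha(s,t)|\le1/B$, and at most $B$ cells contribute to a given pair $(s,t)$. Hence $|\mathcal K(e_s\otimes e_t)|^2\lesssim1/(mB)$. ∎

### A.2. Proof of Lemma 6.2

A tilde denotes evaluation at $Z^v$, and derivatives are taken in $(Z,Z')$. The bounds of Appendix A.1 hold for both copies. Put $Q=J\tilde J^\top$ and $\Xi=YQ$, so that $\Gamma^v=\Xi\tilde Y^\top$. By (a), the $L^q$ norm of $\partial_iQ_{st}$ decays geometrically in the diameter of $\{i,s,t\}$.

For every vector $x$,
$$\sum_i|Y(\partial_iQ)x|^2\le\max_s|Ye_s|^2\sum_i\Big(\sum_{s,t}|\partial_iQ_{st}||x_t|\Big)^2 .$$
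By Lemma 6.1 and Schur's test, the supremum over unit $x$ is $\prec1/m$. Since $\|DY\|\prec m^{-1/2}$ and $\|Q\|\prec1$, we obtain $\|D\Xi\|\prec m^{-1/2}$. The Poincaré inequality then gives $|(\Xi-\mathbb E\Xi)K_\alpha|\prec m^{-1/2}$.

For the mean, write
$$(\mathbb E\Xi)e_{s'}=\sum_{s,t}\mathcal K(e_s\otimes e_t)\,\mathbb E[X_tQ_{ss'}].$$
The Gaussian covariance inequality gives
$$\sum_{s,t}|\mathbb E[X_tQ_{ss'}]|\le\sum_{i,s,t}\|\partial_iX_t\|_2\|\partial_iQ_{ss'}\|_2\lesssim1 .$$
Each column of $\mathbb E\Xi$ therefore has norm $\lesssim n^{-1/2}$. The matrix $K_\alpha$ is supported on one window of length $n$, so $|(\mathbb E\Xi)K_\alpha|\lesssim\|K_\alpha\|\lesssim m^{-1/2}$. Thus $\max_\alpha|\Xi K_\alpha|\prec m^{-1/2}$.

By orthogonality of the ranges,
$$\sum_i|\Xi(\partial_i\tilde Y^\top)w|^2\le4\|D\tilde X\|^2\sum_\alpha w_\alpha^2|\Xi K_\alpha|^2 .$$
Combining this with the bound on $D\Xi$ gives $\|\sum_i(\partial_i\Gamma^v)^\top\partial_i\Gamma^v\|\prec1/m$. Exchanging the two copies gives the transposed bound. Pisier's inequality and the matrix Gaussian series bound finish the proof. ∎

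### A.3. Proof of Lemma 6.4

We have $D(\sigma\cdot W_j(U))=j(DU)^\top(\sigma\cdot W_{j-1}(U))$, and $(DU)^\top$ is a multiplier. Induction and the Poincaré inequality give the size bound. The same argument applies to $F$.

Let $F^v=F(Z^v)$ and $\Sigma(v)=\operatorname{Cov}(F,F^v)$. Gaussian integration by parts gives, for smooth functionals,
$$\frac d{dv}\mathbb E[H(Z)H'(Z^v)]=\mathbb E[(DH)(Z)\cdot(DH')(Z^v)].$$
In particular $\Sigma'(v)=\mathbb E\Gamma^v$. We claim that, for symmetric tensors $\sigma,\tau$ of orders $j,l$,
$$\mathbb E\big[(\sigma\cdot W_j(F))(\tau\cdot W_l(F^v))\big]=\mathbf 1_{j=l}\,j!\,\sigma\cdot\Sigma(v)^{\otimes j}\tau+O_\prec(m^{-1/2})|\sigma||\tau| .$$
This is exact if $j=0$ or $l=0$. Otherwise the left side vanishes at $v=0$ and has derivative
$$jl\,\mathbb E\big[(\sigma\cdot W_{j-1}(F))^\top\Gamma^v(\tau\cdot W_{l-1}(F^v))\big].$$

By Lemma 6.2 and the size bound, replacing $\Gamma^v$ with $\Sigma'(v)$ costs $O_\prec(m^{-1/2})|\sigma||\tau|$. Absorb $\Sigma'(v)$ into $\tau$. Apply the induction hypothesis for each value of the free index, and sum the errors by Cauchy–Schwarz. The resulting main term is the derivative of the claimed one. Integration proves the claim.

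Setting $v=1$ and taking the supremum over unit $\tau$ gives (6.2). Additional free indices of $\sigma$ are handled by summing squares. ∎

### A.4. Proof of Lemma 6.5

Let $(\mathsf T_s)$ be the Ornstein–Uhlenbeck semigroup in $Z$, and put
$$\mathcal AH=J\int_0^\infty e^{-s}\mathsf T_sDH\,ds .$$
The Gaussian covariance identity reads
$$\mathbb E[H\cdot\Phi(X)]=\mathbb EH\cdot\mathbb E\Phi(X)+\mathbb E[\mathcal AH\cdot\nabla\Phi(X)].$$
Since $\mathsf T_s$ contracts $L^q$ and $\partial_i\mathsf T_s=e^{-s}\mathsf T_s\partial_i$, the operator $\mathcal A$ preserves size.

We also need a summed bound. Let $[H]_{j,q}$ be the sum of the $L^q$ norms of all partial derivatives, of order at most $j$, of all components of $H$. Condition (a) and Hölder's inequality give $[\mathcal AH]_{j,q}\lesssim[H]_{j+1,2q}$. For the polynomial in the lemma, it follows that $[\mathcal A^KH]_{j,q}\lesssim N^g$ for every fixed $K$.

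Take $\Phi=\varphi\circ\Psi$. Because $\Psi$ is quadratic, the chain rule gives
$$T\cdot\nabla^j\Phi(X)=\sum_\pi T^\pi\cdot\nabla^{|\pi|}\varphi(F).$$
Here $\pi$ partitions the $j$ indices into singletons and pairs. The tensor $T^\pi$ is obtained by applying $Y$ to each singleton and $\mathcal K$ to each pair. Iterating the covariance identity $K$ times yields
$$\mathbb E[H\cdot\varphi(F)]=\sum_{j<K}\sum_\pi\mathbb E\big[(\mathbb E\mathcal A^jH)^\pi\cdot\nabla^{|\pi|}\varphi(F)\big]+\sum_\pi\mathbb E\big[(\mathcal A^KH)^\pi\cdot\nabla^{|\pi|}\varphi(F)\big].$$
Suppose that $H$ has size $y$. There are three kinds of terms.

1. In the last sum, each scalar component of $\mathcal A^KH$ multiplies a tensor product of at least $K/2$ vectors of the form $Ye_s$ or $\mathcal K(e_s\otimes e_t)$. Each such vector has size $m^{-1/2}$. The summed bound shows that $(\mathcal A^KH)^\pi$ has size $N^gm^{-K/4}$. Choose $K\ge4(g+2)/\delta$, so that this is at most $N^{-2}$.
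2. In the first sum, if $\pi$ has no singleton, the coefficient is deterministic.
3. Otherwise the coefficient is a polynomial in $X$ satisfying the hypothesis of the lemma, with a new parameter depending only on $g$ and $K$. It has size $m^{-1/2}y$. Indeed, the first factor $Y$ acts on a deterministic tensor of norm $\prec y$ and gains $m^{-1/2}$ by Lemma 6.1. The other factors are multipliers.

Apply the same expansion to each term of the third kind, with test function $\nabla^{|\pi|}\varphi$. Initially we may take $y=N^g$. After $\lceil2(g+2)/\delta\rceil$ rounds, every random coefficient has size $N^{-2}$. We obtain
$$\mathbb E[H\cdot\varphi(F)]=\sum_{l\le\ell}\sigma_l\cdot\mathbb E\nabla^l\varphi(F)+\sum_{l\le\ell}\mathbb E[T_l\cdot\nabla^l\varphi(F)],$$
with deterministic $\sigma_l$, which we symmetrize. The order $\ell$ depends only on $g,\delta$, and can be increased by adding zero terms.

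To identify $\sigma_j$, take $\varphi=\tau\cdot W_j^F$. Then $\mathbb E\nabla^l\varphi(F)=j!\,\tau\mathbf 1_{l=j}$, and every derivative of $\varphi$ at $F$ has size $|\tau|$ by Lemma 6.4. Hence
$$\big|\sigma_j-\mathbb E[H\otimes W_j(F)]/j!\big|\prec N^{-2}.$$
Absorb this difference into $T_j$. ∎

### A.5. Proof of Lemma 6.7

For $s,t\in I_c$ and $x=s-t$, summing a geometric series gives
$$P_{c,b}(s,t)=\frac{w(x)}B\cos(x\bar\theta_b),\qquad w(x)=\frac{\sin(\pi x/(2B))}{m\sin(\pi x/n)},\quad w(0)=1.\tag{A.1}$$
For integers $x$,
$$\sum_{b=1}^B\cos(x\bar\theta_b)=\begin{cases}(-1)^lB,&x=2Bl,\\0,&x\notin2B\mathbb Z.\end{cases}\tag{A.2}$$
The product $\mathbf k(s,t)\cdot\mathbf k(s',t')$ vanishes unless all four times lie in one window. In that case, with $x'=s'-t'$,
$$|\mathbf k(s,t)\cdot\mathbf k(s',t')|\le\frac2n|w(x)w(x')|\,\mathbf 1\{x\equiv\pm x'\ (\mathrm{mod}\ 2B)\}.$$

We have $|w(x)|\le\min\{1,B/\operatorname{dist}(x,n\mathbb Z)\}$. The sum of $|w(x)|$ over $|x|<n$ is therefore $O(B\log N)$, and its sum over one residue class modulo $2B$ is $O(\log N)$. Thus each inner product is at most $2/n$ in absolute value, and
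$$\sup_{s,s'}\sum_{t,t'}|\mathbf k(s,t)\cdot\mathbf k(s',t')|\prec1/m .\tag{A.3}$$

Let $\nu$ have $v$ blocks. Its hypothesis implies $v\le r-1$. In each block, choose a base time and fix the offsets of the other times. By the triangle inequality and the definition of $|\cdot|_*$, it suffices to treat fixed offsets with vertex weights bounded by one.

The squared norm is then at most a sum, over two sets of base times, of a product of $r$ absolute inner products. Choose a rooted spanning tree.

- The two base times at the root must lie in one window, which leaves $Cn^2$ choices.
- Each of the $r-v+1$ edges outside the tree contributes at most $2/n$.
- Summing the other base times from the leaves inward gives $v-1$ factors of the form (A.3).

The squared norm is therefore $\prec Cn^{v+1-r}m^{1-v}$. Since $v+1-r\le0$ and $n\ge m$, this is at most $Cm^{2-r}$. ∎

### A.6. Proof of Lemma 6.8

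Covariances decay geometrically, so $\|R\|\lesssim1$ and $\|L\|\lesssim1$. Condition (b) gives
$$|R(t,t+h)-r(t/N,h)|\lesssim\min\{|h|/N,\rho^{|h|}\}.$$
Similarly, $|f(u,\theta)-f(u',\theta')|\prec|u-u'|+|\theta-\theta'|+1/N$.

Let $e$ be a unit complex exponential supported on $I_c$, at a frequency $\pm\theta_j$ of cell $\alpha$. Inside the window, $(Re)_t=2\pi f(t/N,\theta_j)e_t$ up to two errors. One is $O_\prec(n^{-1/2}/N)$. The other is $O(n^{-1/2})$ and decays geometrically with the distance from the boundary. Outside the window only the second error is present. Hence
$$|(R-R_0)e|^2\prec B^{-2}+C^{-2}+n^{-1}.$$
Sum over this orthonormal basis. Since $N=2mCB$ and Condition (d) gives $B\le n\le C^2$, we obtain $|L|^2\prec mC$.

The same covariance bounds and a Riemann sum in time give the assertion about $A_\alpha(R)-\bar f_\alpha$. Truncation to $1\le s\le N$ contributes $O(1/n)$ in the two end windows and an exponentially small amount elsewhere.

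Next,
$$\frac{\operatorname{tr}(P_\alpha R')}{4\pi m}=\frac1{2\pi n}\sum_{s,t\in I_c}R'(t,s)\,\frac1m\sum_{j=(b-1)m+1}^{bm}\cos((t-s)\theta_j).$$
At lag $h$, this differs from $A_\alpha(R')$ by at most $|h|$ boundary terms and a midpoint-rule error $O(|h|/n)$. This proves the bound on $\beta_\alpha$. It follows that $|\kappa_1|^2\prec dm/n^2\lesssim C/n$.

For (6.6), Cauchy–Schwarz gives
$$|\operatorname{tr}(P_{\alpha_1}L_1\cdots P_{\alpha_j}L_j)|^2\le2m\|L_1\|^2\,|P_{\alpha_2}L_2\cdots P_{\alpha_j}L_jP_{\alpha_1}|^2 .$$
Summing over $\alpha_1$ removes the last projection, because $\sum_\alpha|AP_\alpha|^2=|A|^2$. If $j>2$, bound $L_j$ by its operator norm and sum over $\alpha_j$. Continue until only $\sum_{\alpha_2}|P_{\alpha_2}L_2|^2=|L_2|^2$ remains. ∎
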